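# Sharp error estimates for randomized algorithms for Generalized Hermitian Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy of the Gaussian randomized algorithm for the eigenvalue problem $Ax=\lambda Bx$, with $A$ real symmetric and $B$ symmetric positive definite. Saibaba, Kitanidis and Lee bounded its expected $B$-norm error from above. We show that, for every such pair and every number of samples, the expected error equals an explicit number up to a factor $(1+c/\sqrt\nu)^{\pm2}$. Here $c$ is an absolute constant and $\nu$ is an effective oversampling parameter, which is proportional to the number of samples when the generalized singular values decay algebraically. The rate $\nu^{-1/2}$ is optimal. No assumption is made on the dimension, the conditioning of $B$, or the relative position of the eigenvectors of $A$ and $B$. We also bound both tails of the error. Finally, we show that for oversampling $p\ge20$ one of the two terms in the earlier bound can be deleted and the other reduced.

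## 1. Introduction

This paper concerns the Generalized Hermitian Eigenvalue Problem (GHEP)
$$Ax=\lambda Bx, \tag{1}$$
where $A,B\in\mathbb R^{n\times n}$ are symmetric and $B$ is positive definite. Saibaba, Kitanidis and Lee [18] compute its dominant eigenmodes by applying $C=B^{-1}A$ to $r=k+p$ Gaussian vectors and forming the $B$-orthogonal projector $P_B$ onto the span of the results. Their main theorem states that
$$E\|(I-P_B)C\|_B\le\sqrt{\|B^{-1}\|_2}\left[\Big(1+\sqrt{\tfrac k{p-1}}\Big)\sigma_{k+1}+\frac{e\sqrt{k+p}}p\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}\right], \tag{2}$$
where $\sigma_j$ are the generalized singular values of $C$. This extends the bound of Halko, Martinsson and Tropp [10] for $B=I$. The factor $\|B^{-1}\|_2$ charges for the worst direction of $B$, whether or not that direction affects the computation. As a result, (2) can exceed the true error by an arbitrarily large factor.

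Several refinements have appeared since. Weighted norms are treated in [17], with bounds that involve a condition number. The problem is equivalent to a randomized SVD with correlated test vectors, which is analyzed in [4, 6] and by Persson, Boullé and Kressner [16]. All of these results are upper bounds. For $B=I$, improved upper bounds and worst-case lower bounds are given in [7, 20, 21]. In that case the error is also the radius of a random section of an ellipsoid. Hinrichs et al. [12] and Guédon et al. [9] give upper and lower bounds for this radius, which agree up to constants for polynomial and exponential decay. Precise formulas for an individual matrix are known for the Frobenius norm [1, 5], where the mean squared error depends only on the expected projector. The operator norm is not determined by that expectation.

The operator norm is instead governed by an extreme eigenvalue of a weighted Wishart matrix. The limiting spectral edges of such matrices are classical [19], and they suggest the form of our answer. General two-sided non-asymptotic estimates are available [3], but their errors are additive and depend on the dimension. Here the weights are indefinite and may span many orders of magnitude, and we need relative accuracy. The closest result in spirit is Han's dimension-free formula for the error of a sample covariance matrix [11].

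We give a formula for the left side of (2) with leading constant one and an optimal error rate, uniformly over all pairs $(A,B)$. We also derive a closed-form estimate, which shows what should replace $\|B^{-1}\|_2$, and a direct strengthening of (2). We then discuss spectra of the kind that arise in the Karhunen–Loève expansion.

## 2. Algorithm

We write $\|x\|_B=\sqrt{x^TBx}$ and use the same symbol for the induced matrix norm. The symbol $\preceq$ denotes the semidefinite order. A Gaussian matrix or vector has independent standard normal entries.

Let $m=\operatorname{rank}A$. The thin SVD of $B^{1/2}C$ gives the generalized singular value decomposition
$$C=U\Sigma V^T,\qquad U^TBU=V^TV=I_m,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m),$$
with $\sigma_1\ge\dots\ge\sigma_m>0$. These are the numbers denoted $\sigma_{B,j}$ in [18].

### 2.1. Approximating the range of $C$

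The two-pass, single-pass and Nyström methods of [18] share the following first stage.

**Algorithm 1.**

1. Draw a Gaussian matrix $\Omega\in\mathbb R^{n\times r}$ and form $Y=C\Omega$.
2. Compute a basis $Q$ of the range of $Y$ with $Q^TBQ=I$, and set $P_B=QQ^TB$.

We study the error $\mathcal E=\|(I-P_B)C\|_B$. It vanishes almost surely if $r\ge m$, so we assume $1\le r<m$ throughout. Define the positive definite matrices
$$W_0=\Sigma^{-2},\qquad W_1=V^TB^{-1}V,$$
which in general do not commute.

**Proposition 1.** *The matrix $G=V^T\Omega\in\mathbb R^{m\times r}$ is Gaussian, and*
$$\mathcal E^2=\max_{y\ne0,\ G^Ty=0}\ \frac{y^TW_1y}{y^TW_0y}. \tag{3}$$

*Proof.* The first claim follows from $V^TV=I$. Both $C$ and $P_B$ are self-adjoint in the $B$-inner product. Hence $\mathcal E=\|C(I-P_B)\|_B$, which is the maximum of $\|Cx\|_B/\|x\|_B$ subject to $Y^TBx=0$.

By symmetry, $A=V\Sigma U^TB$. Setting $y=\Sigma U^TBx$, we obtain $Y^TBx=G^Ty$ and $\|Cx\|_B^2=y^TW_1y$. Finally, $\|x\|_B^2\ge y^TW_0y$, with equality for $x=U\Sigma^{-1}y$. ∎

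## 3. Convergence and error bounds

For $\gamma>0$ and $\beta\ge0$, let
$$f(\gamma,\beta)=\operatorname{tr}\,(I+\gamma W_0-\beta W_1)^{-1} \tag{4}$$
if the matrix in parentheses is positive definite, and let $f=+\infty$ otherwise. The function $f$ is jointly convex and is nondecreasing in $\beta$. Call $(\gamma,\beta)$ *admissible* if $\beta>0$ and $f(\gamma,\beta)\le r$. Our prediction for the error is
$$\varepsilon_r=\inf\big\{\sqrt{\gamma/\beta}\ :\ (\gamma,\beta)\text{ admissible}\big\}. \tag{5}$$
To measure the accuracy of this prediction, define $\gamma_0>0$ and the *effective oversampling* $\nu$ by
$$\sum_{j=1}^m\frac{\sigma_j^2}{\sigma_j^2+\gamma_0}=r,\qquad\qquad \nu=\sum_{j=1}^m\frac{\gamma_0\sigma_j^2}{(\sigma_j^2+\gamma_0)^2}. \tag{6}$$
The first equation, which reads $f(\gamma_0,0)=r$, also appears in the Frobenius-norm theory [1, 5]. The function $f(t\gamma_0,0)$ is convex in $t$ and concave in $1/t$. Its tangent lines at $t=1$ give
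$$r-\nu(t-1)\ \le\ f(t\gamma_0,0)\ \le\ r-\nu(1-1/t),\qquad t>0. \tag{7}$$

We first estimate $\varepsilon_r$ in closed form. In particular, the estimate shows that $0<\varepsilon_r<\infty$.

**Proposition 2.** *Let $F=\operatorname{diag}\big(\sigma_j^2/(\sigma_j^2+\gamma_0)\big)$, $\theta_1=\|F^{1/2}W_1F^{1/2}\|_2$ and $\theta_2=\operatorname{tr}(F^2W_1)/\nu$. Then*
$$\gamma_0\max\{\theta_1,\theta_2\}\ \le\ \varepsilon_r^2\ \le\ \gamma_0(2\theta_1+4\theta_2).$$

*Proof.* Let $(t\gamma_0,\beta)$ be admissible, so that $t\ge1$. Then $\beta W_1\preceq I+t\gamma_0W_0\preceq tF^{-1}$, which gives $\beta\theta_1\le t$. The tangent plane of $f$ at $(\gamma_0,0)$ gives $r\ge r-\nu(t-1)+\beta\nu\theta_2$, so $\beta\theta_2\le t$. This proves the lower bound.

If $M\succ0$ and $0\preceq X\preceq\delta M$ with $\delta<1$, then
$$\operatorname{tr}(M-X)^{-1}\le\operatorname{tr}M^{-1}+\frac{\operatorname{tr}(M^{-2}X)}{1-\delta}. \tag{8}$$
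This follows from $(I-Z)^{-1}\preceq I+Z/(1-\delta)$ with $Z=M^{-1/2}XM^{-1/2}$.

Take $\beta=1/(\theta_1+2\theta_2)$, $X=\beta W_1$, $\delta=\beta\theta_1$, and the diagonal matrix $M=I+2\gamma_0W_0\succeq F^{-1}$. Then (7) and (8) give $f(2\gamma_0,\beta)\le r-\nu/2+\nu/2=r$. ∎

The filter $F$ suppresses the directions with $\sigma_j^2\ll\gamma_0$. Thus $B^{-1}$ enters only after filtering, once through a norm and once through a trace.

The following theorem is the main result. Its proof is in the Appendix.

**Theorem 1.** *There is an absolute constant $c$ with the following property. For every real symmetric $A$, every symmetric positive definite $B$ and every $1\le r<\operatorname{rank}A$, Algorithm 1 satisfies*
$$\Big(1+\frac c{\sqrt\nu}\Big)^{-2}\varepsilon_r\ \le\ E\|(I-P_B)C\|_B\ \le\ \Big(1+\frac c{\sqrt\nu}\Big)^{2}\varepsilon_r. \tag{9}$$
*If $\nu\ge1$, then also $E|\mathcal E-\varepsilon_r|\le c\,\varepsilon_r/\sqrt\nu$. For every value of $\nu$,*
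$$\Pr\{\mathcal E\ge e^u\varepsilon_r\}\le4\exp\big(-u-\nu(u\coth u-1)\big),\qquad u>0, \tag{10}$$
$$\Pr\{\mathcal E\le e^{-u}\varepsilon_r\}\le\frac{5000}{\nu u^2},\qquad 0<u\le\tfrac12. \tag{11}$$

Because (9) is two-sided, no valid upper bound can improve on it by more than a factor $(1+c/\sqrt\nu)^4$, for any pair $(A,B)$. In (10), the function $u\coth u-1$ behaves like $u^2/3$ near zero and like $u-1$ at infinity.

The same method improves (2) in its original form. This proof is also in the Appendix.

**Theorem 2.** *Let $r=k+p$ with $k,p\ge1$. Then*
$$E\|(I-P_B)C\|_B\le\sqrt{\|B^{-1}\|_2}\ \frac{c_p\sqrt{k+p}}p\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2}, \tag{12}$$
*where $c_p<\infty$ depends only on $p$, decreases to $2$ as $p\to\infty$, and satisfies $c_p<2.65<e$ for $p\ge20$.*

For $p\ge20$, the bound (12) is therefore smaller than the second term of (2) alone. We next show that the rate in Theorem 1 is the correct one.

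**Proposition 3.** *The quantity $c/\sqrt\nu$ in (9) cannot be replaced by a function that is $o(\nu^{-1/2})$ as $\nu\to\infty$.*

*Proof.* Let $n=2r$, $B=\operatorname{diag}(1,r,\dots,r)$ and $A=B^{1/2}$. Then we may take $W_0=I$ and $W_1=B^{-1}$, and we have $\gamma_0=1$ and $\nu=r/2$. By (3), $\mathcal E^2=1/r+(1-1/r)\zeta$, where $\zeta$ is the squared length of the projection of $e_1$ onto $\ker G^T$. Hence $(E\mathcal E)^2\le E\mathcal E^2=\frac12(1+1/r)$.

Since $W_1\succeq e_1e_1^T$, an admissible pair $(1+x,\beta)$ satisfies $\beta<2+x$ and
$$\frac1{2+x-\beta}+\frac{2r-1}{2+x}\le r.$$
Therefore $x>0$ and
$$\frac{1+x}\beta\ge\frac12\Big(1+\frac x{2+x}\Big)\Big(1+\frac1{rx}\Big)\ge\frac12\Big(1+\frac1{3\sqrt r}\Big).$$
For the last step, treat $x\ge r^{-1/2}$ and $x<r^{-1/2}$ separately. Thus $\varepsilon_r/E\mathcal E-1$ is at least a constant multiple of $\nu^{-1/2}$ for large $r$. ∎

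## 4. Karhunen–Loève expansion

The application in [18] is the discretized Karhunen–Loève expansion, in which $B$ is a finite element mass matrix. Two features matter for Theorem 1: the decay of the spectrum, and the scaling of $B$.

### 4.1. Effect of the rate of decay

Clearly $\nu\le r$. In the other direction, $\nu$ is large whenever many generalized singular values near index $r$ have comparable size.

**Proposition 4.** *For $1\le j\le\min\{r,m-r\}$, we have $\nu\ge\frac j2\,\sigma_{r+j}^2/\sigma_{r-j+1}^2$.*

*Proof.* Let $F_i$ be the diagonal entries of $F$, so that $\sum F_i=r$ and $\nu=\sum F_i(1-F_i)$.

If $\gamma_0\ge\sigma_{r-j+1}^2$, the entries $F_i$ with $i>r-j$ are at most $1/2$ and sum to at least $j$, so $\nu\ge j/2$. If $\gamma_0\le\sigma_{r+j}^2$, the same argument applies to $1-F_i$ with $i\le r+j$. Otherwise each of the $2j$ terms with $r-j<i\le r+j$ is at least $\frac14\sigma_{r+j}^2/\sigma_{r-j+1}^2$. ∎

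Suppose that $m\ge2r$. For algebraic decay $\sigma_j\asymp j^{-\alpha}$, we obtain $\nu\asymp r$ and
$$E\mathcal E=\big(1+O(r^{-1/2})\big)\,\varepsilon_r.$$
For $\sigma_j\asymp\exp(-\alpha j^{1/d_0})$, a model for analytic kernels in $d_0$ space dimensions, we obtain $\nu\gtrsim r^{1-1/d_0}$. The prediction is then asymptotically exact for $d_0\ge2$, and is correct up to a constant factor for $d_0=1$.

### 4.2. Effect of a badly scaled mass matrix

As a simple model of widely varying element sizes, take $B=\operatorname{diag}(j^{-2})$ and $A=\operatorname{diag}(j^{-4})$, with $n\ge2r$. Then $\sigma_j=j^{-3}$, $\gamma_0\asymp r^{-6}$, $\nu\asymp r$ and $\theta_1\asymp\theta_2\asymp r^2$. Theorem 1 and Proposition 2 give $E\mathcal E\asymp r^{-2}$, uniformly in $n$. By contrast, the right side of (2) is at least $nr^{-3}$ for every choice of $k$ and $p$, and it diverges under refinement.

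## 5. Discussion and conclusions

We have identified the error of the randomized range approximation for the GHEP with the value of the two-parameter problem (5). The proof of Theorem 1 uses only the representation (3), so it covers several variants of the algorithm. Suppose the test vectors have covariance $\Gamma$ and $L=(V^T\Gamma V)^{1/2}$ is invertible. Then the theorem holds with $W_i$ replaced by $L^{-1}W_iL^{-1}$, and with $\sigma_j^{-2}$ denoting the eigenvalues of the new $W_0$. This includes preconditioned sampling. It also includes $q$ steps of power iteration, for which $\Gamma=C^q(C^q)^T$.

The results have some limitations. We have treated real matrices only, and have not optimized the absolute constants. The two sides of (9) separate as $\nu\to0$, which by Proposition 4 requires $\sigma_{r+1}/\sigma_r\to0$. Finally, like (2), the formula (5) is an a priori estimate and requires spectral information about the problem.

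## References

1. D. Akhtiamov, R. Ghane and B. Hassibi. A precise performance analysis of the randomized singular value decomposition. arXiv:2510.06490.
2. D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. arXiv:1303.6672.
3. A. S. Bandeira, G. Cipolloni, D. Schröder and R. van Handel. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.
4. N. Boullé and A. Townsend. A generalization of the randomized singular value decomposition. arXiv:2105.13052.
5. M. Dereziński, F. Liang, Z. Liao and M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.
6. Y. Diouane, S. Gürol, A. Scotto Di Perrotolo and X. Vasseur. A general error analysis for randomized low-rank approximation methods. arXiv:2206.08793.
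7. E. N. Epperly and R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.
8. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Lecture Notes in Mathematics 1317, Springer, 1988.
9. O. Guédon, A. E. Litvak, K. Tatarko and B.-H. Vritsiou. On random diameters of convex bodies. arXiv:2609.24131.
10. N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.
11. Q. Han. Exact spectral norm error of sample covariance. arXiv:2207.13594.
12. A. Hinrichs, D. Krieg, E. Novak, J. Prochno and M. Ullrich. Random sections of ellipsoids and the power of random information. arXiv:1901.06639.
13. A. Maillard. Large deviations of extreme eigenvalues of generalized sample covariance matrices. *EPL* 133, 2021.
14. R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
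15. L. Pastur and M. Shcherbina. *Eigenvalue Distribution of Large Random Matrices*. AMS, 2011.
16. D. Persson, N. Boullé and D. Kressner. Randomized Nyström approximation of non-negative self-adjoint operators. arXiv:2404.00960.
17. A. K. Saibaba, J. Hart and B. van Bloemen Waanders. Randomized algorithms for generalized singular value decomposition with application to sensitivity analysis. arXiv:2002.02812.
18. A. K. Saibaba, P. K. Kitanidis and J. H. Lee. Randomized algorithms for generalized Hermitian eigenvalue problems with application to computing Karhunen–Loève expansion. arXiv:1307.6885.
19. J. W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54, 1995.
20. J. A. Tropp and R. J. Webber. Randomized algorithms for low-rank matrix approximation: design, analysis, and applications. arXiv:2306.12418.
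21. R. Witten and E. Candès. Randomized algorithms for low-rank matrix factorizations: sharp performance bounds. *Algorithmica* 72, 2015.

## Appendix: Error estimation

By (3), $\mathcal E^2\ge1/s$ holds exactly when the random subspace $\ker G^T$ contains a nonzero vector of the cone $\{y:y^T(W_0-sW_1)y\le0\}$. This cone is in general not convex, so the two-sided theory of [2] does not apply. We prove the upper bounds by Gaussian comparison and the lower tail bound by Gaussian integration by parts.

### A.1. Upper bounds

We use Gordon's comparison inequality [8] in the following form. Let $\mathcal S$ be a nonempty compact subset of the unit sphere of $\mathbb R^m$. Let $G\in\mathbb R^{m\times r}$, $g\in\mathbb R^r$, $h\in\mathbb R^m$ and $\xi\in\mathbb R$ be independent and Gaussian. Then, for every real $t$,
$$\Pr\Big\{\min_{y\in\mathcal S}\|G^Ty\|_2+\xi\ge t\Big\}\ge\Pr\Big\{\|g\|_2-\max_{y\in\mathcal S}h^Ty\ge t\Big\}.$$
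The variable $\xi$ is usually discarded. We keep it, because it cancels the fluctuations on the right, which would otherwise dominate when $\nu\ll\sqrt r$. Exponents of the kind obtained below occur as asymptotic large deviation rates for extreme eigenvalues [13].

**Lemma 1.** *Let $W$ be symmetric, let $0<\gamma_1<\gamma_2$, and suppose that $I+\gamma_2W\succ0$. The probability $\pi_W$ that $\ker G^T$ contains a vector $y\ne0$ with $y^TWy\le0$ satisfies*
$$\pi_W\le4\exp\left(-\frac12\int_{\gamma_1}^{\gamma_2}\big[r+1-\operatorname{tr}(I+\gamma W)^{-1}\big]\frac{d\gamma}\gamma\right).$$

*Proof.* Let $\mathcal S$ be the set of unit vectors with $y^TWy\le0$, which we may assume is nonempty. On $\mathcal S$ we have $y^T(I+\gamma_1W)y\le1$, so
$$h^Ty\le Z:=\big(h^T(I+\gamma_1W)^{-1}h\big)^{1/2}.$$
Taking exponential moments in Gordon's inequality gives
$$\pi_W\,e^{x^2/2}\le Ee^{-x\|g\|_2}\ Ee^{xZ},\qquad x\ge0. \tag{13}$$

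Write $x=2\sqrt r\sinh t$ and $\varphi(x)=rt+\frac r2(1-e^{-2t})$. The substitution $g\mapsto e^{-t}g$ in the Gaussian integral gives
$$Ee^{-x\|g\|_2}=e^{-\varphi(x)}\,E\exp\Big(\tfrac{1-e^{-2t}}2\big(\|g\|_2-\sqrt r\big)^2\Big).$$
The last expectation is at most
$$Ee^{(\|g\|_2-\sqrt r)^2/2}=\frac{e^{r/2}\,\Gamma(r)}{2^{r/2-1}r^{r/2}\,\Gamma(r/2)}\le\sqrt2.$$
Here we used that the remainder in Stirling's formula for $\log\Gamma$ is decreasing.

Put $\alpha=\gamma_1/\gamma_2$ and $b=1-\alpha$. Multiply (13) by $(2\pi b)^{-1/2}e^{\varphi(x)-x^2/(2b)}$ and integrate over $x\ge0$. This yields
$$\frac{\pi_W}{\sqrt{2\pi b}}\int_0^\infty e^{\phi(x)}dx\le\sqrt2\,Ee^{bZ^2/2},\qquad \phi(x)=\varphi(x)-\frac{\alpha x^2}{2b}.$$
Direct differentiation gives $\varphi'(x)=\sqrt r\,e^{-t}$ and $\varphi''(x)\ge-e^{-2t}$. At $x_0=b\sqrt{r/\alpha}$ we have $e^{-2t}=\alpha$, so $e^{\phi(x_0)}=\alpha^{-r/2}$ and $\phi'(x_0)=0$. Moreover, $\phi''\ge-2\alpha/b$ on $[x_0,\infty)$. The integral is therefore at least $\frac12\alpha^{-r/2}\sqrt{\pi b/\alpha}$, and so
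$$\pi_W\le4\alpha^{(r+1)/2}Ee^{bZ^2/2}.$$
The claim follows from
$$Ee^{bZ^2/2}=\left(\frac{\det(\gamma_1^{-1}I+W)}{\det(\gamma_2^{-1}I+W)}\right)^{1/2}=\exp\left(\frac12\int_{\gamma_1}^{\gamma_2}\operatorname{tr}(I+\gamma W)^{-1}\frac{d\gamma}\gamma\right).\qquad∎$$

**Proof of (10).** Let $(\bar\gamma,\bar\beta)$ be admissible, so that $\bar\gamma\ge\gamma_0$. Set $\kappa=e^{2u}$ and $s=\bar\beta/(\kappa\bar\gamma)$. For $\gamma=\kappa x\bar\gamma$ with $1/\kappa\le x<1$,
$$(\gamma,s\gamma)=x(\bar\gamma,\bar\beta)+(1-x)(\gamma',0),\qquad\gamma'=\frac{(\kappa-1)x}{1-x}\,\bar\gamma.$$
Convexity and (7) give
$$r-f(\gamma,s\gamma)\ge(1-x)\,\nu\Big(1-\frac{\gamma_0}{\gamma'}\Big)\ge\nu\,\frac{(1-x)(\kappa x-1)}{(\kappa-1)x}.$$
The integral of the right side against $dx/x$ over $[1/\kappa,1]$ equals
$$\nu\Big(\frac{\kappa+1}{\kappa-1}\log\kappa-2\Big)=2\nu(u\coth u-1).$$

Apply Lemma 1 with $W=W_0-sW_1$, $\gamma_1=\bar\gamma$ and $\gamma_2=\kappa\bar\gamma$. Its hypothesis holds because $I+\kappa\bar\gamma W_0-\bar\beta W_1\succ0$. We obtain (10) with $(\bar\gamma/\bar\beta)^{1/2}$ in place of $\varepsilon_r$. The bound is continuous in $u$, so we may pass to the infimum. ∎

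**Proof of Theorem 2.** After dividing $W_1$ by $\|B^{-1}\|_2$ in (3), we may assume $W_1\preceq I$. Put $\Theta=\sum_{j>k}\sigma_j^2$, $p_1=p+1$ and $r_1=r+1$. For $0<\beta\le p_1/r_1<1$,
$$f(\gamma,\beta)\le\sum_j\frac1{1-\beta+\gamma\sigma_j^{-2}}\le\frac k{1-\beta}+\frac\Theta\gamma,$$
and consequently
$$r+1-f(\gamma,\beta)\ge p_1-r_1\beta-\Theta/\gamma.$$

For $z>0$, let $\beta_\pm=\frac{p_1}{2r_1}(1\pm\tanh z)$ and $s=r_1\beta_+\beta_-/\Theta$. Apply Lemma 1 to $W_0-sW_1$ on the interval $[\beta_-/s,\beta_+/s]$. The integral in the lemma is at least
$$\int_{\beta_-}^{\beta_+}\Big(p_1-r_1\beta-\frac{r_1\beta_+\beta_-}\beta\Big)\frac{d\beta}\beta=2p_1(z-\tanh z).$$
Hence
$$\Pr\Big\{\mathcal E\ge\frac{2\sqrt{r_1\Theta}}{p_1}\cosh z\Big\}\le4e^{-p_1(z-\tanh z)}.$$
Since $\sqrt{r_1}/p_1\le\sqrt r/p$, integrating this tail gives (12) with
$$c_p=2+2\int_0^\infty\min\big\{1,\,4e^{-(p+1)(z-\tanh z)}\big\}\sinh z\,dz.$$
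This is finite for $p\ge1$, and it decreases to $2$ by dominated convergence.

To bound $c_{20}$, split the integral at $z_0=\log2$, where $\cosh z_0=5/4$, $\sinh z_0=3/4$ and $z_0-\tanh z_0>0.093$. For $z\ge z_0$, replace the convex function $z-\tanh z$ and the concave function $\log\sinh z$ by their tangents at $z_0$. This gives
$$c_{20}\le\frac52+\frac{6e^{-21\cdot0.093}}{21\cdot0.36-5/3}<2.65.\qquad∎$$

### A.2. The lower tail

Replace $W_0$ by $\gamma_0W_0$ and $W_1$ by $\gamma_0W_1/\varepsilon_r^2$. This leaves $\nu$ and $\mathcal E/\varepsilon_r$ unchanged, so from now on we assume $\gamma_0=\varepsilon_r=1$. Every admissible pair then has $\beta\le\gamma$. We claim that
$$f(\gamma,a\gamma)\ge r+\tfrac14(a-1)\nu\gamma\qquad\text{for }a>1,\ \gamma>0. \tag{14}$$
Indeed, $\delta=f(\gamma,a\gamma)-r$ is positive, and we may assume it is finite. By (7), $f(2,0)\le r-\nu/2$. The convex combination of $(\gamma,a\gamma)$ and $(2,0)$ with weights proportional to $\nu/2$ and $\delta$ is therefore admissible. It follows that $a\gamma\nu/2\le\gamma\nu/2+2\delta$, which is (14).

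Next we pass to diagonal matrices. Fix $s>1$ and let $w_1\le\dots\le w_m$ be the eigenvalues of $W=W_0-sW_1$. Define
$$D_+=\operatorname{diag}(\max\{w_i,0\}),\qquad D_-=s^{-1}\operatorname{diag}(\max\{-w_i,0\}),\qquad D_a=D_+-aD_-.$$
Let $d=m-r$ and let $N\in\mathbb R^{m\times d}$ be Gaussian. The range of $N$ has the same rotation-invariant law as $\ker G^T$, so
$$\Pr\{\mathcal E^2\le1/s\}=\Pr\{N^TD_sN\succeq0\}. \tag{15}$$
For $0\le a\le s$, the matrix $W_0-aW_1$ dominates both $W$ and $(a/s)W$. Its $i$-th smallest eigenvalue is thus at least $\max\{w_i,aw_i/s\}=(D_a)_{ii}$. In particular,
$$\operatorname{tr}(I+tD_a)^{-1}\ge f(t,at)\qquad\text{whenever }t>0\text{ and }I+tD_a\succ0. \tag{16}$$

The next lemma adapts the standard integration by parts identity for resolvents [15]. It includes a cutoff at the smallest eigenvalue, and its test matrix may depend on the trace of the resolvent. Fix $\rho>0$ and a nondecreasing $C^1$ function $\psi$ that equals $0$ on $(-\infty,-\rho/2]$ and $1$ on $[0,\infty)$.

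**Lemma 2.** *Let $D$ be diagonal and $H=N^TDN$. Let $\ell$ be the smallest eigenvalue of $H$, let $x$ be a corresponding unit eigenvector, and put $y=Nx$. When $\ell>-\rho/2$, put $R=(H+\rho I)^{-1}$ and $\tau=\operatorname{tr}R$. Let $S(t)$, $t\ge0$, be a $C^1$ family of diagonal matrices with $DS(t)\succeq0$. Then, with $S$ and $S'$ evaluated at $\tau$,*
$$E\,\psi(\ell)\Big[\operatorname{tr}\big(N^TS(I+\tau D)NR\big)-\tau\operatorname{tr}S\Big]\le-2E\,\psi(\ell)\operatorname{tr}(N^TDS'NR^3)+\frac4\rho E\,\psi'(\ell)\,y^TDSy. \tag{17}$$
*All integrands are taken to be zero when $\ell\le-\rho/2$.*

*Proof.* The vector field $\Phi(N)=\psi(\ell)S(\tau)NR$ is locally Lipschitz. Since $\|R\|_2\le2/\rho$ on its support, both $\Phi$ and its derivative grow at most polynomially. Hence $E\operatorname{tr}(N^T\Phi)=E\operatorname{div}\Phi$.

We have $dR=-R(dN^TDN+N^TD\,dN)R$ and $\nabla\tau=-2DNR^2$. Almost everywhere, $\nabla\ell=2DNxx^T$. The maps $X\mapsto M_1XM_2$ and $X\mapsto M_1X^TM_2$ have traces $\operatorname{tr}M_1\operatorname{tr}M_2$ and $\operatorname{tr}(M_1^TM_2)$, respectively. Therefore
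$$\begin{aligned}\operatorname{div}\Phi={}&\psi(\ell)\Big[\tau\operatorname{tr}S-\tau\operatorname{tr}(N^TDSNR)-\operatorname{tr}(N^TDSNR^2)-2\operatorname{tr}(N^TDS'NR^3)\Big]\\&+\frac{2\psi'(\ell)}{\ell+\rho}\,y^TDSy.\end{aligned}$$
To conclude, use $\operatorname{tr}(N^TDSNR^2)\ge0$ and $\ell+\rho\ge\rho/2$. ∎

**Proof of (11).** Set
$$\eta=u/2\le1/4,\qquad s=1+4\eta,\qquad\rho=\eta\nu/9,\qquad K=2/\eta.$$
We may assume $\rho\ge K$, since otherwise $\nu u^2<72$ and (11) is trivial. By (7) and (14),
$$f(t,(1+\eta)t)-r\ge\max\{\eta\nu t/4,\ \nu(1-t)\}.$$
Average the two terms with weights proportional to $8$ and $\eta$, and use (16). This gives
$$\operatorname{tr}(I+tD_{1+\eta})^{-1}\ge r+\rho(1+t)\qquad\text{whenever }I+tD_{1+\eta}\succ0. \tag{18}$$
In particular, $\mu=\|D_-\|_2$ is positive, since otherwise the left side would be at most $m$ for all $t>0$.

*Step 1: the trace of the resolvent is rarely small.* Let $\tau_+=\operatorname{tr}(N^TD_+N+\rho I)^{-1}$. Choose a nonincreasing $C^1$ function $\chi_0$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$, with $|\chi_0'|\le8$. Apply Lemma 2 with $D=D_+$ and
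$$S(t)=\chi_0(t)D_+(I+tD_+)^{-1}.$$
Here $\ell\ge0$, so $\psi(\ell)=1$ and $\psi'(\ell)=0$.

We have $\operatorname{tr}(HR)=d-\rho\tau$. By (7) and (16), the bracket in (17) is
$$\chi_0(\tau)\big[\operatorname{tr}(I+\tau D_+)^{-1}-r-\rho\tau\big]\ge\chi_0(\tau)\big[\nu(1-\tau)-\rho\tau\big]\ge\chi_0(\tau)\,\nu/3.$$
Also $-D_+S'(t)\preceq(1+t|\chi_0'|)t^{-2}D_+\preceq5t^{-2}D_+$ and $\operatorname{tr}(HR^3)\le\tau^2$. The right side of (17) is therefore at most $10$, and
$$\Pr\{\tau_+\le1/4\}\le30/\nu. \tag{19}$$

*Step 2: a test matrix that passes the pole in (18).* Let
$$t_1=\frac1{(1+3\eta)\mu},\qquad t_2=\frac1{(1+2\eta)\mu}.$$
Choose a nonincreasing $C^1$ function $\chi$ that equals $1$ on $[0,t_1]$ and $0$ on $[t_2,\infty)$, with $|\chi'|\le2/(t_2-t_1)$. Then $t|\chi'(t)|\le4/\eta$.

For $t\le t_2$, define $T(t)=tD_{1+\eta}(I+tD_{1+\eta})^{-1}$. Its diagonal entries lie in $[-(1+\eta)/\eta,\,1]$, so $\|T\|_2\le K$. By (18), $\operatorname{tr}T(t)\le d-\rho(1+t)$. Let $v$ be a coordinate vector with $D_-v=\mu v$, and set
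$$S(t)=\chi(t)T(t)-K(1-\chi(t))\,vv^T,$$
where the first term is zero for $t\ge t_2$.

Let $J=[1+3\eta,1+4\eta]$ and $|D_a|=D_++aD_-$. For $a\in J$ we claim that
$$S(I+tD_a)\succeq\chi\,tD_a,\qquad0\preceq D_aS\preceq K|D_a|,\qquad-D_aS'\preceq K|\chi'|\,|D_a|. \tag{20}$$
All these matrices are diagonal, so the inequalities can be checked entry by entry.

- For the first, $D_{1+\eta}\succeq D_a$ gives $T(I+tD_a)\succeq tD_a$. Also, $\chi(t)<1$ implies $t>t_1$, so $v^T(I+tD_a)v=1-ta\mu\le0$.
- For the second, the entries of $S$ have the same signs as those of $D_a$ or vanish, and $\|S\|_2\le K$.
- For the third, write $S'=\chi T'+\chi'(T+Kvv^T)$ with $T'=D_{1+\eta}(I+tD_{1+\eta})^{-2}$. Then use $\chi'\le0$, $D_aT'\succeq0$, $D_aT\preceq K|D_a|$ and $D_avv^T\preceq0$.

Apply Lemma 2 with $D=D_a$. By (20), the bracket in (17) is at least
$$\chi\tau(d-\rho\tau)-\chi\tau\big(d-\rho(1+\tau)\big)+K(1-\chi)\tau=\big(\chi\rho+(1-\chi)K\big)\tau\ge K\tau.$$
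Using (20) on the right side of (17) and dividing by $K$, we obtain
$$E\,\psi(\ell)\tau\le2E\,\psi(\ell)|\chi'(\tau)|\operatorname{tr}(N^T|D_a|NR^3)+\frac4\rho E\,\psi'(\ell)\,y^T|D_a|y. \tag{21}$$

*Step 3: averaging over $a$.* Fix $N$ and let a dot denote differentiation in $a$. The function $\ell$ is Lipschitz and nonincreasing in $a$, with $\dot\ell=-y^TD_-y$ almost everywhere. On the interval where $\ell>-\rho/2$, we have $\dot\tau=\operatorname{tr}(N^TD_-NR^2)\ge0$.

Since $a\le2$, we have $|D_a|\preceq D_a+4D_-$. Moreover, $HR^2\preceq I/(4\rho)$ and $R\preceq2I/\rho$. These inequalities give
$$\operatorname{tr}(N^T|D_a|NR^3)\le\frac\tau{4\rho}+\frac{8\dot\tau}\rho.$$
Where $\psi'(\ell)\ne0$ we have $\ell\le0$, so $y^T|D_a|y\le\ell+4|\dot\ell|\le4|\dot\ell|$. Thus (21) becomes
$$E\,\psi(\ell)\tau\le\frac1\rho\,E\Big[\frac2\eta+16\,\psi(\ell)|\chi'(\tau)|\,\dot\tau+16\,\psi'(\ell)\,|\dot\ell|\Big].$$

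Integrate over $J$, which has length $\eta$, and exchange the integral with the expectation. Both $\tau$ and $\ell$ are monotone in $a$, and both $\chi$ and $\psi$ have total variation one. The integral of the right side is therefore at most $34/\rho$.

On the event $\{N^TD_sN\succeq0,\ \tau_+\ge1/4\}$, we have $\psi(\ell)=1$ and $\tau\ge\tau_+\ge1/4$ for all $a\in J$. This event therefore has probability at most $136/(\eta\rho)$. Since $e^{2u}\ge s$, equations (15) and (19) give
$$\Pr\{\mathcal E\le e^{-u}\}\le\frac{1224}{\nu\eta^2}+\frac{30}\nu\le\frac{5000}{\nu u^2}.\qquad∎$$

### A.3. A lower bound for small $\nu$

The estimate (11) is informative only for large $\nu$. The next lemma covers the remaining range. We keep the normalization $\gamma_0=\varepsilon_r=1$.

**Lemma 3.** *If $s=1300(1+\nu)^3/\nu^2$, then $\Pr\{\mathcal E^2>1/s\}\ge1/576$.*

*Proof.* We use the following fact twice. A nonnegative quadratic form $Z$ in a Gaussian vector, or in a uniformly distributed unit vector, satisfies $EZ^2\le3(EZ)^2$. By the Paley–Zygmund inequality,
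$$\Pr\{Z\ge EZ/2\}\ge1/12. \tag{22}$$

*Step 1: the negative part has a large trace.* Since $s\ge4$,
$$W_0-2W_1=(1-2/s)W_0+(2/s)W\succeq\tfrac12W_0-2X,$$
where $X\succeq0$ is orthogonally similar to $D_-$. If $\operatorname{tr}X\le1/8$, then (14) and (8) give
$$r+\nu/2\le f(2,4)\le\operatorname{tr}(I+W_0-4X)^{-1}\le r+8\operatorname{tr}X.$$
In all cases, therefore,
$$\operatorname{tr}D_-\ge\frac{\nu}{16(1+\nu)}. \tag{23}$$

*Step 2: the positive part has a small eigenvalue.* Let $\omega_1\le\dots\le\omega_m$ be the diagonal entries of $W_0$. Then $\sum1/(1+\omega_i)=r$ and $\nu=\sum\omega_i/(1+\omega_i)^2$. Put $j=\min\{r,\#\{i:\omega_i\le1\}\}$ and $q=r-j$. We have
$$\sum_{i\le j}\omega_i\le4\nu,\qquad q\le2\nu,\qquad\sum_{i>r}\omega_i^{-1}\ge\nu/2. \tag{24}$$
The first inequality is immediate. For the second, if $q>0$ then $\omega_i>1$ for all $i>j$, so $q\le\sum_{i>j}1/(1+\omega_i)\le2\nu$. For the third, the sums $\sum_{i>r}1/(1+\omega_i)$ and $\sum_{i\le r}\omega_i/(1+\omega_i)$ are equal, and together they are at least $\nu$.

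Let $N_2$ consist of the last $d+q$ rows of $N$, and let $W_2$ be the corresponding block of $W_0$. Write $N_2=[\,g,\ N_3\,]$. Testing with the vector $(1,-N_3^\dagger g)$ shows that
$$\sigma_{\min}^2(N_2)\le\frac{\|(I-N_3N_3^\dagger)g\|_2^2}{1+\|N_3^\dagger g\|_2^2}.$$
The numerator is $\chi^2_{q+1}$ and is independent of the denominator. By Hotelling's theorem [14, Section 3.2], $\|N_3^\dagger g\|_2^2$ is distributed as a ratio $\chi^2_{d-1}/\chi^2_{q+2}$ of independent variables; it is zero when $d=1$. Hence
$$E\sigma_{\min}^2(N_2)\le\frac{(q+1)(q+2)}{d+q+1}\le\frac{4(1+\nu)^2}d.$$

Take an SVD of $N_2$ whose left factor $O\in\mathbb R^{(d+q)\times d}$ is uniformly distributed and independent of the singular values. Then
$$\lambda_{\min}(N_2^TW_2N_2)\le\frac{\sigma_{\min}^2(N_2)}{[(O^TW_2O)^{-1}]_{dd}}.$$
The denominator has the law of $z^T(O^TW_2O)^{-1}z$, where $z$ is an independent uniform unit vector. Cauchy interlacing and (24) give $\operatorname{tr}(O^TW_2O)^{-1}\ge\nu/2$. By (22), Markov's inequality and independence,
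$$\lambda_{\min}(N_2^TW_2N_2)\le32(1+\nu)^2/\nu$$
with probability at least $1/24$.

The first $j$ rows of $N$ are independent of $N_2$. By (24), they add at most $8\nu$ to the quadratic form at the minimizing vector, with conditional probability at least $1/2$. Finally, $D_+\preceq W_0$ by the eigenvalue comparison preceding (16). Therefore
$$\Pr\big\{\lambda_{\min}(N^TD_+N)\le40(1+\nu)^2/\nu\big\}\ge1/48.$$

*Step 3: combining the two parts.* The matrices $N^TD_+N$ and $N^TD_-N$ involve disjoint rows of $N$, so they are independent. Let $x$ be a minimizing unit vector for the first. By (22) and (23), with conditional probability at least $1/12$,
$$s\,x^TN^TD_-Nx\ge\frac{s\nu}{32(1+\nu)}>\frac{40(1+\nu)^2}\nu.$$
Thus $N^TD_sN$ has a negative eigenvalue with probability at least $1/576$. The lemma now follows from (15). ∎

### A.4. Completion of the proof of Theorem 1

We still assume $\varepsilon_r=1$, and we write $c'$, $c''$ and $c'''$ for positive absolute constants. The function $u\coth u-1$ is bounded below by a positive multiple of $\min\{u,u^2\}$. Hence (10) gives
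$$E(\mathcal E-1)_+=\int_0^\infty e^u\Pr\{\mathcal E\ge e^u\}\,du\le4\int_0^\infty e^{-\nu(u\coth u-1)}du\le c'(\nu^{-1/2}+\nu^{-1}).$$
This proves the upper bound in (9).

For $\nu\ge4$, split the next integral at $\nu^{-1/2}$ and $1/2$, and apply (11):
$$E(1-\mathcal E)_+=\int_0^\infty e^{-u}\Pr\{\mathcal E\le e^{-u}\}\,du\le\frac{5001}{\sqrt\nu}+\frac{20000}\nu\le\frac{c''}{\sqrt\nu}.$$
The resulting bound is trivial for $\nu<4$. Together, the two displays prove the estimate for $E|\mathcal E-\varepsilon_r|$.

If $\sqrt\nu\ge2c''$, then $E\mathcal E\ge1-c''/\sqrt\nu\ge(1+2c''/\sqrt\nu)^{-1}$. If $\sqrt\nu<2c''$, Lemma 3 gives $E\mathcal E\ge c'''\nu$, which is at least $(1+c/\sqrt\nu)^{-2}$ once $c^2\ge1/c'''$. This proves the lower bound in (9). ∎
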